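# Bracketings of Cesàro type means and the ergodic theorem for asymptotically nonexpansive mappings in proper CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a CAT(0) space, the Cesàro type mean of an orbit depends on how its convex combinations are bracketed. Among the families of bracketings closed under taking sub-bracketings, we determine those for which the ergodic theorem holds for all asymptotically nonexpansive mappings with a fixed point on proper CAT(0) spaces. The means always approach the fixed point set if and only if the positions of every finite pattern of brackets satisfy a Weyl type condition. They always converge to a fixed point if and only if, in addition, every pattern has a limiting frequency. They always converge to the asymptotic center of the orbit if and only if the frequency of innermost pairs tends to zero. Necessity is proved by constructing Hadamard manifolds in which the mean computes a prescribed exponential sum of the bracketing to any given accuracy. Repeated halving fails already for $3\times3$ positive definite matrices. In proper spaces, the means given by uniformly random bracketings converge in probability to a fixed point, which need not be the asymptotic center.

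*Keywords:* Cesàro type mean, CAT(0) space, asymptotically nonexpansive mapping, nonlinear ergodic theorem, binary tree.

*MSC:* 47H25, 47H09, 53C23, 05C05.

## 1. Introduction

Throughout, $F(T)$ is the set of fixed points of a self-mapping $T$ of a metric space $(X,d)$. Following Goebel and Kirk [12], $T$ is *asymptotically nonexpansive* if $T^n$ is $k_n$-Lipschitz with $k_n\to1$. We impose no rate on $k_n$. Isometries are assumed to be surjective.

In 1975, Baillon [5] showed that the Cesàro means of a bounded orbit of a nonexpansive mapping in a Hilbert space converge weakly to a fixed point. For asymptotically nonexpansive mappings, see Tan and Xu [19]. In 2016, Chang, Wen and Yao [10] built the *Cesàro type mean*
$$\frac1{n+1}\bigoplus_{j=0}^nT^jx \tag{1.1}$$
into a proximal point algorithm in CAT(0) spaces.

Such a space only provides combinations of two points, and these are not associative (see [2] for matrices). Thus (1.1) has a meaning only after brackets have been inserted, and [10] leaves them unspecified. The customary choice is to add one point at a time. This gives the *inductive mean*, for which Sturm [18] proved a law of large numbers. Holbrook [13] and Lim and Pálfia [15] treated periodic sequences. Antezana, Ghiglioni and Stojanoff [3] treated functions along rotations of compact groups, which covers inductive means of orbits of isometries with a fixed point on proper spaces. A recent account is in [17]. Ergodic theorems for barycenters are found in [4, 14, 16].

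To our knowledge, the effect of the brackets on the ergodic theorem has not been studied. In linear spaces it is invisible.

**Question.** For which bracketings of (1.1) does the ergodic theorem hold, and for which of them is the limit the expected one, namely the asymptotic center of the orbit?

A *bracketing* is either a leaf $\bullet$ or an ordered pair $\tau=(\tau',\tau'')$ of bracketings. It is a binary tree whose $N=|\tau|$ leaves are numbered $0,\dots,N-1$ from the left. Put $M_\bullet(x_0)=x_0$ and
$$M_\tau(x_0,\dots,x_{N-1})=\tfrac{|\tau'|}{N}M_{\tau'}(x_0,\dots,x_{|\tau'|-1})\oplus\tfrac{|\tau''|}{N}M_{\tau''}(x_{|\tau'|},\dots,x_{N-1}),$$
$$A_\tau x=M_\tau(x,Tx,\dots,T^{N-1}x).$$
A node $v$ of $\tau$ determines a *sub-bracketing* $\tau_v$. Its *size* is $|v|=|\tau_v|$, and its *position* $j_v$ is the number of its first leaf. For a bracketing $\sigma$ and a complex number $\zeta$ of modulus one, set
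$$\nu_\tau(\sigma,\zeta)=\frac1{|\tau|}\sum_{v:\ \tau_v=\sigma}\zeta^{\,j_v}. \tag{1.2}$$
The bracketing $\wedge=(\bullet,\bullet)$ is called a *cherry*.

A *scheme* is an infinite set $\mathcal S$ of bracketings containing all sub-bracketings of its members. Every recursive rule for evaluating (1.1) generates one. We consider the following conditions, as $|\tau|\to\infty$ in $\mathcal S$:

- **(W)** $\nu_\tau(\sigma,\zeta)\to0$ for every $\sigma$ and every $\zeta\ne1$.
- **(D)** $\nu_\tau(\sigma,1)$ converges for every $\sigma$.
- **(C)** $\nu_\tau(\wedge,1)\to0$.

We answer the question for schemes, and for asymptotically nonexpansive mappings with a fixed point on proper CAT(0) spaces (Corollary 4.2). The means always approach $F(T)$ exactly when (W) holds. They always converge to a point of $F(T)$ exactly when (W) and (D) hold. They always converge to the asymptotic center exactly when (C) holds.

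Section 3 proves sufficiency and treats random bracketings. Section 4 proves necessity by showing that a mean in a suitable Hadamard manifold approximates any prescribed sum (1.2), uniformly over all bracketings. Section 5 shows that the three properties are distinct and that closure under sub-bracketings cannot be omitted.

## 2. Preliminaries

All CAT(0) spaces are assumed complete. A space is *proper* if its closed balls are compact. We use the following standard facts [8, 18]. The metric is jointly convex, and
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y). \tag{2.1}$$
The projection $P_Z$ onto a nonempty closed convex set $Z$ is nonexpansive, $d^2(\cdot,Z)$ is convex, and $d^2(x,z)\ge d^2(x,P_Zx)+d^2(P_Zx,z)$ for $z\in Z$.

For a compactly supported probability measure $\mu$, the function $\Phi=\int d^2(u,\cdot)\,d\mu(u)$ has a unique minimizer $b$, the *barycenter*, and $\Phi(z)\ge\Phi(b)+d^2(z,b)$. The *asymptotic center* of a bounded sequence $\{x_n\}$ is the unique minimizer of $\limsup_n d(x_n,\cdot)$. These two points lie in the closed convex hulls of the support and of the sequence, respectively.

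When $M_\tau(x_0,\dots,x_{N-1})$ is evaluated, each node $v$ receives a value $y_v$. For a node with children $v',v''$, write $t_v=|v''|/|v|$ and $\ell_v=d(y_{v'},y_{v''})$. Then (2.1) reads
$$|v|\,d^2(y_v,z)\le\sum_{c\in\{v',v''\}}|c|\big(d^2(y_c,z)-d^2(y_c,y_v)\big), \tag{2.2}$$
because $\sum_c|c|\,d^2(y_c,y_v)=|v|t_v(1-t_v)\ell_v^2$. A *cut* of $\tau$ is a set of nodes whose leaf sets partition the leaves of $\tau$.

**Lemma 2.1.** *Let $N=|\tau|\ge2$, $y=M_\tau(x_0,\dots,x_{N-1})$ and $z\in X$. Then:*

1. *$d\big(y,M_\tau(x_0',\dots,x_{N-1}')\big)\le\frac1N\sum_jd(x_j,x_j')$.*
2. *$\varphi(y)\le\sum_{v\in\mathcal C}\frac{|v|}N\varphi(y_v)$ for every cut $\mathcal C$ and every convex function $\varphi$.*
3. *$Nd^2(y,z)\le\sum_j\big(d^2(x_j,z)-d^2(x_j,p_j)\big)$, where $p_j$ is the value at the parent of the leaf $j$.*
4. *$\sum_v\frac{|v|}Nt_v(1-t_v)\ell_v^2\le\frac1N\sum_jd^2(x_j,z)$, the first sum being over the internal nodes.*

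*Proof.* The first two assertions follow by induction from convexity. For the last two, sum (2.2) over the internal nodes. □

**Lemma 2.2.** *If $T$ is an isometry of a CAT(0) space and $F(T)\ne\emptyset$, then the asymptotic center of $\{T^nx\}$ is $P_{F(T)}x$.*

*Proof.* The function $\limsup_nd(T^nx,\cdot)$ is $T$-invariant, so its minimizer is fixed. On $F(T)$ the function equals $d(x,\cdot)$. □

The next lemma is the classical idempotent argument (cf. [11]).

**Lemma 2.3.** *Let $X$ be a proper CAT(0) space, let $T:X\to X$ be asymptotically nonexpansive with $F(T)\neq\emptyset$, and let $x\in X$. There are a closed convex set $Y\supset F(T)$, on which $T$ acts as an isometry, and a point $x'\in Y$ such that $d(T^nx,T^nx')\to0$.*

*Proof.* Consider the limits, uniform on bounded sets, of sequences $T^{n_i}$ with $n_i\to\infty$. By the Arzelà–Ascoli theorem they form a nonempty compact commutative semigroup of nonexpansive mappings. It contains an idempotent $R=\lim T^{n_i}$. We may assume that $T^{n_i-1}$ converges to some $S$.

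The set $Y=F(R)$ is closed, convex, and invariant under $T$ and $S$. On $Y$, the mappings $T=TR$ and $S$ are nonexpansive and inverse to each other. For $x'=Rx$ we have $d(T^{n_i}x,T^{n_i}x')\to0$. The powers of $T$ are uniformly Lipschitz, so the whole sequence tends to zero. □

The two orbits have the same asymptotic center, which lies in $Y$. By Lemma 2.1(1), $d(A_\tau x,A_\tau x')\to0$ as $|\tau|\to\infty$, uniformly over all bracketings. *In proper spaces it therefore suffices to prove our convergence theorems for isometries.*

## 3. Convergence theorems for bracketed Cesàro type means in CAT(0) spaces

**Theorem 3.1.** *Let $X$ be a proper CAT(0) space, let $T:X\to X$ be asymptotically nonexpansive with $F(T)\ne\emptyset$, and let $x\in X$. Let $\mathcal S$ be a scheme satisfying* (W). *Then $d(A_\tau x,F(T))\to0$ as $|\tau|\to\infty$ in $\mathcal S$. If $\mathcal S$ also satisfies* (D), *then $A_\tau x$ converges to a point of $F(T)$.*

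*Proof.* Assume that $T$ is an isometry. The closure $G$ of $\{T^n:n\in\mathbb Z\}$ is a compact metrizable abelian group. Let $m_G$ be its Haar probability measure. A character $\chi$ of $G$ is trivial if and only if $\chi(T)=1$.

Put $a_\tau=A_\tau x$ and $e(\tau,g)=ga_\tau$. All these points lie in a compact ball $B$ centered at a fixed point. Let $L$ be the set of limits of sequences $e(\tau_n,g_n)$ with $\tau_n\in\mathcal S$, $|\tau_n|\to\infty$ and $g_n\in G$. It is nonempty, compact and $G$-invariant. We must show that $L\subset F(T)$, and that $L$ is a single point under (D).

**(I) Statistics of blocks.** To a cut $\mathcal C$ of $\tau\in\mathcal S$ and an element $g\in G$ we attach the probability measure
$$\pi(\tau,g,\mathcal C)=\sum_{v\in\mathcal C}\frac{|v|}{|\tau|}\,\delta_{(\tau_v,\ gT^{j_v})}.$$
Since $\mathcal S$ is a scheme, this is a measure on $\mathcal S\times G$, where $\mathcal S$ is discrete. When $\tau$ is evaluated on the orbit of $gx$, the value at $v$ is $e(\tau_v,gT^{j_v})$.

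The maximal nodes of size at most $K$ form a cut. We call them *$K$-blocks* and denote the corresponding measure by $\pi^K(\tau,g)$. An occurrence of $\sigma$, where $|\sigma|\le K$, is a $K$-block unless it has a parent of size at most $K$. Hence, for a character $\chi$ and $\zeta=\chi(T)$,
$$\int 1_{\{\sigma\}}\otimes\chi\;d\pi^K(\tau,g)=\chi(g)|\sigma|\Big(\nu_\tau(\sigma,\zeta)-\sum_{|\rho|\le K-|\sigma|}\big[\nu_\tau((\sigma,\rho),\zeta)+\zeta^{|\rho|}\nu_\tau((\rho,\sigma),\zeta)\big]\Big). \tag{3.1}$$

By (W), this tends to zero for nontrivial $\chi$, uniformly in $g$. So every weak cluster point of $\pi^K(\tau,g)$, as $|\tau|\to\infty$, is invariant under translation by $G$. Under (D) there is only one cluster point, of the form $p^K\otimes m_G$. The weight $p^K(\sigma)$ is nonincreasing for $K\ge|\sigma|$. Denote its limit by $p(\sigma)$.

**(II) Limits of general cuts.** By a *limit measure* we mean a vague limit $\pi$ of measures $\pi_n=\pi(\tau_n,g_n,\mathcal C_n)$, where no $\mathcal C_n$ contains the root and the least size of a parent of a member of $\mathcal C_n$ tends to infinity. Let $\kappa\le1$ be the mass of $\pi$. We claim that
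$$\pi\text{ is }G\text{-invariant, and }\ \pi=\kappa\,p\otimes m_G\ \text{ under (D)}. \tag{3.2}$$

Fix $\psi=1_{\{\sigma\}}\otimes\chi$, where $\chi$ may be trivial only if (D) holds. Put $\psi^K(\rho,g)=\int\psi\,d\pi^K(\rho,g)$. By (I), there is a constant $c_K$ such that $\psi^K-c_K$ vanishes at infinity on $\mathcal S\times G$. It equals $0$ for nontrivial $\chi$, and $p^K(\sigma)$ for trivial $\chi$.

For large $n$, the $K$-blocks of $\tau_n$ are precisely the $K$-blocks of the members of $\mathcal C_n$. Therefore
$$\psi^K(\tau_n,g_n)-c_K=\int(\psi^K-c_K)\,d\pi_n .$$
Letting $n\to\infty$ gives $\int\psi^K d\pi=\kappa c_K$. Since $|\psi^K|\le1$ and $\psi^K(\rho,g)=\psi(\rho,g)$ for $K\ge|\rho|$, we obtain $\int\psi\,d\pi=\kappa\lim_Kc_K$. This proves (3.2).

**(III) A maximum principle.** Let $Z$ be a nonempty closed convex set such that every limit measure satisfies
$$\int d^2(e,P_Zy)\,d\pi\le\int d^2(e,y)\,d\pi\qquad(y\in X). \tag{3.3}$$
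*We show that if $L\not\subset Z$, then there are a point $y\in L\setminus Z$ and, for each $K$, a cluster point $\pi^K$ as in* (I), *such that $e_*\pi^K\to\delta_y$ weakly.*

Let $r=\max_Ld(\cdot,Z)>0$. Put $\varphi_0=d^2(\cdot,Z)$ and $\varphi_i=d(\cdot,z_i)$, where $\{z_i\}_{i\ge1}$ is dense in $X$. Maximize $\varphi_0$ over $L$, then $\varphi_1$ over the set of maximizers, and so on. These nested compact sets meet in a single point $y$, and $d(y,Z)=r$. By induction on $i$, a probability measure $\lambda$ on $L$ satisfies
$$\varphi_i(y)\le\int\varphi_i\,d\lambda\ \text{ for all }i\ge0\quad\Longrightarrow\quad\lambda=\delta_y. \tag{3.4}$$

Choose $(\tau_n,g_n)$ with $|\tau_n|\to\infty$ and $e(\tau_n,g_n)\to y$. By a diagonal argument, assume that $\pi^K(\tau_n,g_n)\to\pi^K$ for every $K$. After further thinning, $|\tau_n|>n$, and the distance between $e_*\pi^n(\tau_n,g_n)$ and $e_*\pi^n$ tends to zero in a metric for weak convergence on $B$.

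Let $\Delta$ be the diameter of $B\cup P_Z(B)$, and fix $0<\delta<r^2/(6\Delta)$. Evaluate $\tau_n$ on the orbit of $g_nx$. Let $\mathcal C_n$ consist of the maximal nodes $v$ satisfying
$$|v|\le n\quad\text{or}\quad d(y_v,y)>\delta .$$
For large $n$ the root is not among them. Each node $v$ strictly above this cut has $|v|>n$ and $d(y_v,y)\le\delta$. Put $\pi_n=\pi(\tau_n,g_n,\mathcal C_n)$, and consider any subsequence along which $\pi_n$ tends to a limit measure $\pi$, of mass $\kappa$.

Fix $R$, and take $n>2R$ so large that $\Delta R/n\le\delta$. Let $v$ lie strictly above the cut. If both its children have size greater than $R$, we use
$$|v|\varphi_0(y_v)\le|v'|\varphi_0(y_{v'})+|v''|\varphi_0(y_{v''}).$$
Otherwise exactly one child $c$ has size at most $R$. It belongs to $\mathcal C_n$, and its sibling $c'$ satisfies $d(y_{c'},y)\le2\delta$. Inequality (2.2), with $z=P_Zy_{c'}$, then gives
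$$|v|\varphi_0(y_v)\le|c'|\varphi_0(y_{c'})+|c|\big(d^2(y_c,P_Zy)-d^2(y_c,y)+6\Delta\delta\big).$$
Summing these inequalities, we find
$$\varphi_0(e(\tau_n,g_n))\le\int_{|\rho|>R}\varphi_0(e)\,d\pi_n+\int_{|\rho|\le R}\big(d^2(e,P_Zy)-d^2(e,y)+6\Delta\delta\big)\,d\pi_n .$$
The supremum of $\varphi_0(e(\rho,g))$ over $\rho\in\mathcal S$, $|\rho|>R$, $g\in G$ tends to $r^2$ as $R\to\infty$. Let $n\to\infty$ and then $R\to\infty$. By (3.3),
$$r^2\le(1-\kappa)r^2+6\Delta\delta\kappa .$$
The choice of $\delta$ forces $\kappa=0$.

Consequently every weak cluster point $\lambda$ of $e_*\pi_n$ is carried by $L$. Lemma 2.1(2) and (3.4) give $\lambda=\delta_y$. Thus the members of $\mathcal C_n$ with $d(y_v,y)\le\delta$ have total weight tending to one. These members are $n$-blocks. Hence $e_*\pi^n(\tau_n,g_n)\to\delta_y$, and so $e_*\pi^n\to\delta_y$.

**(IV) The first assertion.** Take $Z=F(T)$. For a limit measure $\pi$, the function $\Phi=\int d^2(e,\cdot)\,d\pi$ is continuous, convex and $G$-invariant. The set $\{\Phi\le\Phi(y)\}$ contains the orbit of $y$. By Lemma 2.2 it contains $P_Zy$, which proves (3.3).

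If $L\not\subset F(T)$, then (III) exhibits $\delta_y$, with $y\notin F(T)$, as a limit of $G$-invariant measures. This is impossible.

**(V) The second assertion.** Assume (D). Let $\mu$ be a weak cluster point of $\mu^K=e_*(p^K\otimes m_G)$, let $b$ be its barycenter, and take $Z=\{b\}$.

By (3.2), the mass of a limit measure $\pi$ satisfies $\kappa=\kappa\sum_\sigma p(\sigma)$. If $\kappa=0$, then (3.3) is trivial. Otherwise $p$ is a probability vector, so $p^K\to p$ in $\ell^1$ and $e_*\pi=\kappa\mu$. Then (3.3) holds by the definition of $b$.

If $L\ne\{b\}$, step (III) gives $\mu=\delta_y$ with $y\ne b$, a contradiction. Hence $L=\{b\}$. □

The next theorem needs no closure under sub-bracketings and, for isometries, no compactness.

**Theorem 3.2.** *Let $T$ be an isometry of a CAT(0) space, or an asymptotically nonexpansive self-mapping of a proper CAT(0) space, with $F(T)\ne\emptyset$. If $|\tau_n|\to\infty$ and $\nu_{\tau_n}(\wedge,1)\to0$, then $A_{\tau_n}x$ converges to the asymptotic center of $\{T^jx\}$ for every $x$.*

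*Proof.* We may assume that $T$ is an isometry. Put $x_j=T^jx$, $p=P_{F(T)}x$ and $r=d(x,p)$.

**(I)** Let $b_k$ minimize $\Phi_k=\frac1k\sum_{j<k}d^2(x_j,\cdot)$, and put $V_k=\Phi_k(b_k)\le r^2$. We show that $V_k\to r^2$.

Since $\Phi_k(Tb_k)\le\Phi_k(b_k)+4r^2/k$, we have $d(b_k,Tb_k)\le2r/\sqrt k$. Hence all points $T^{-j}b_k$ belong to the closed convex set
$$C_k=\{y:d(y,Ty)\le2r/\sqrt k\},$$
and so $V_k\ge d^2(x,C_k)$. These sets decrease to $F(T)$. The projection inequality shows that $P_{C_k}x$ is a Cauchy sequence, and its limit is fixed. Thus $d(x,C_k)\to r$.

**(II)** Let $\tau$ have $N\ge2$ leaves and $c$ cherries, and let $p_j$ be as in Lemma 2.1(3). We show that
$$\sum_{j<N-1}d(p_j,p_{j+1})\le16r\sqrt{cN}. \tag{3.5}$$
There are $c-1$ internal nodes without a leaf as a child. So the nodes with exactly one leaf as a child form at most $2c-1$ maximal chains.

In a chain with $l$ nodes, the $i$-th node from below has size at least $i$. Consecutive values along the chain therefore move by at most $\sum_{i=2}^l2r/i\le2r\sqrt l$ in total. The leaves attached to the chain on the left form an interval and are attached in monotone order. The same holds on the right.

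These intervals and the cherries partition the leaves into at most $5c$ intervals. Each passage from one interval to the next contributes at most $2r$. By the Cauchy–Schwarz inequality, the sum in (3.5) is at most $10rc+4r\sqrt{2cN}$, which proves (3.5).

**(III)** Divide the leaves into intervals of length $k$ and a shorter remainder. On each full interval replace $p_j$ by its first value, and note that $\sum_jd^2(x_j,y)\ge kV_k$ on such an interval for every $y$. Lemma 2.1(3) and (3.5) yield
$$d^2(A_\tau x,p)\le r^2-V_k+r^2k/N+64r^2k\sqrt{c/N}.$$
Take $\tau=\tau_n$, and let $n\to\infty$ and then $k\to\infty$. Lemma 2.2 identifies $p$ as the asymptotic center. □

**Theorem 3.3.** *Let $X,T,x$ be as in Theorem 3.1, and let $\tau_N$ be uniformly distributed over the bracketings with $N$ leaves. Then $A_{\tau_N}x$ converges in probability to a nonrandom point of $F(T)$.*

*Proof.* Assume that $T$ is an isometry. We use the notation of step (I) of Theorem 3.1, with $\mathcal S$ the set of all bracketings. The number $\beta_N$ of bracketings with $N$ leaves is a Catalan number, so $\beta_{N-1}/\beta_N\to1/4$ and $\sum_N\beta_N4^{-N}=1/2$.

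Let $|\sigma|=k$. Contracting $\sigma$ to a leaf shows that it occurs at any given position $0\le j\le N-k$ with probability $\beta_{N-k+1}/\beta_N$. It occurs on two given disjoint intervals with probability $\beta_{N-2k+2}/\beta_N$. Hence the variance of $\nu_{\tau_N}(\sigma,\zeta)$ tends to zero. Its limit in probability is $4^{1-k}$ for $\zeta=1$, and $0$ otherwise. (Such frequencies belong to Aldous's theory of fringe subtrees [1].)

By (3.1), $\pi^K(\tau_N,g)\to p^K\otimes m_G$ weakly in probability, uniformly in $g$, where
$$p^K(\sigma)=k4^{1-k}\Big(1-2\sum_{i\le K-k}\beta_i4^{-i}\Big)\qquad(k\le K).$$
Put $\mu^K=e_*(p^K\otimes m_G)$. For fixed $z$ and $K$, Lemma 2.1(2) gives
$$\sup_{g\in G}d(ga_{\tau_N},z)\le\int d(u,z)\,d\mu^K(u)+o(1)\quad\text{in probability}. \tag{3.6}$$

Let $\lambda_k$ be the law of $ga_{\tau_k}$, where $g$ is Haar distributed and independent of $\tau_k$. The weight $p^K(\sigma)$ depends only on $|\sigma|$ and tends to zero as $K\to\infty$. Thus $\mu^K$ is a convex combination of the measures $\lambda_k$, in which the coefficient of each fixed $\lambda_k$ tends to zero.

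Let $\mu=\lim_i\mu^{K_i}$ be a weak cluster point. By (3.6), every $y\in\operatorname{supp}\mu$ satisfies $d(y,z)\le\int d(u,z)\,d\mu^K$ for all $K$ and $z$. Hence $d(y,z)\le\int d(u,z)\,d\mu$. Every function $d(\cdot,z)$ is therefore constant on $\operatorname{supp}\mu$, and $\mu=\delta_b$ for some $b$. Since $\mu$ is invariant, $b\in F(T)$. Finally, apply (3.6) with $z=b$ and $K=K_i$, and let $i\to\infty$. □

## 4. Realization theorem on Hadamard manifolds and necessity of the conditions

A *Hadamard manifold* is a finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. It is a proper CAT(0) space.

**Theorem 4.1.** *Let $\sigma$ be a bracketing, $|\zeta|=1$ and $\eta>0$. There are a Hadamard manifold $M$, an isometry $T$ of $M$ with a fixed point, a point $x\in M$, and a smooth function $\psi:M\to\mathbb C$ such that $\psi\circ T=\zeta\psi$ and*
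$$|\psi(A_\tau x)-\nu_\tau(\sigma,\zeta)|\le\eta\qquad\text{for every bracketing }\tau .$$

*Proof.* **(I) The inductive statement.** Put $q=|\sigma|+2$ and $W=\mathbb C^q$, with orthonormal basis $e_i$, $i\in\mathbb Z_q$, and real inner product $\langle\cdot,\cdot\rangle$. The group $H=S^1\times\mathbb Z_q$ acts on $W$ by $(\omega,j)e_i=\omega e_{i+j}$. Write $S=(1,1)$ and $T=(\zeta,1)$.

A *model* is a Hadamard manifold $M$ with a smooth isometric action of $H$ fixing a point $o$, together with a point $x\in M$. In a model put $a_\tau=A_\tau x$. For $\tau=(\tau',\tau'')$, let $\gamma_\tau:[0,1]\to M$ be the geodesic from $a_{\tau'}$ to $T^{|\tau'|}a_{\tau''}$. Denote its length by $\ell_\tau$. Then $a_\tau=\gamma_\tau(t_\tau)$, where $t_\tau=|\tau''|/|\tau|$. Define vectors in $W$ by
$$w_\rho(\tau)=\frac1{|\tau|}\sum_{v:\ \tau_v=\rho}T^{j_v}e_0,\qquad w_\rho(\tau,s)=(1-s)w_\rho(\tau')+sT^{|\tau'|}w_\rho(\tau'').$$

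We prove the following by induction on $|\rho|\le q-2$.

> **Claim.** For every $\eta>0$ there are a model $M$ and a smooth equivariant map $f:M\to W$ such that $\|f(\gamma_\tau(s))-w_\rho(\tau,s)\|\le\eta$ for all $\tau\notin\{\bullet,\rho\}$ and $s\in[0,1]$.

Every bracketing is the left child of arbitrarily large ones, so the Claim gives $\|f(a_\tau)-w_\rho(\tau)\|\le\eta$ for all $\tau$. The theorem follows by taking $\rho=\sigma$, replacing $\eta$ by $\eta/\sqrt q$, and letting $\psi$ be the sum of the coordinates of $f$.

For $\rho=\bullet$, take $M=W$, $x=e_0$ and $f=\mathrm{id}$. There is then no error.

Now let $\rho=(\rho',\rho'')$, $k=|\rho'|$ and $m=|\rho|$. Fix $s_0\in(0,1)\setminus\{t_\rho\}$. The numbers
$$\alpha'=\frac{1-s_0}k,\qquad\alpha''=\frac{s_0}{m-k}$$
are positive and distinct. Fix $0<\eta_0<\frac12\min\{\alpha',\alpha''\}$.

Let $(M,g)$ be the product of the exact model for $\bullet$ and models of accuracy $\eta_0$ for $\rho'$ and $\rho''$. Geodesics in a product are computed in each factor. So $M$ carries the three corresponding maps $u,f',f'':M\to W$. Subscripts will denote their coordinates.

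**(II) Isolating a point of $\gamma_\rho$.** Let $E$ be the closure of the union of the curves $(\omega,j)\gamma_\tau$ over all $\omega$ and all $(j,\tau)\ne(0,\rho)$. It is compact and $S^1$-invariant. We show that
$$y^*=\gamma_\rho(s_0)\notin E. \tag{4.1}$$

The moduli of the coordinates of $u(y^*)$ are $\alpha'$ on $[0,k)$, $\alpha''$ on $[k,m)$, and zero elsewhere. For an interval $I$ of integers put $u_I=|I|^{-1}\sum_{i\in I}T^ie_0$. Call $I$ *inner* if it lies in one of the sets $[0,m)+q\mathbb Z$ obtained by translating $[0,m)$ by a single multiple of $q$. Since $q\ge m+2$, at most a fraction $m/(m+1)$ of a non-inner interval has its residue in $[0,m)$. Therefore the seminorm $\Lambda(w)=\sum_{i<m}|w_i|$ satisfies
$$\Lambda(u_I)\le\frac m{m+1}\ \text{ if }I\text{ is not inner},\qquad\Lambda(u_I)=1\ \text{ otherwise}.$$

Suppose that $y_n=(\omega_n,j_n)\gamma_{\tau_n}(s_n)\to y^*$ with $(j_n,\tau_n)\neq(0,\rho)$. Up to a scalar of modulus one,
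$$u(y_n)=(1-s_n)u_{I_n}+s_nu_{I_n'},$$
where $I_n,I_n'$ are the adjacent intervals occupied by the children of $\tau_n$, shifted by $j_n$. Moreover, $\Lambda(u(y_n))\to1$.

If one of the two intervals were non-inner along a subsequence, its coefficient would tend to zero and the other would eventually be inner. All nonzero coordinates of $u(y^*)$ would then have equal modulus, contrary to $\alpha'\ne\alpha''$. So both intervals are inner for large $n$. Being adjacent, they lie in the same translate of $[0,m)$. They fill it, because the first $m$ coordinates of $u(y^*)$ are nonzero. Thus $j_n=0$, $|\tau_n|=m$ and $\tau_n\ne\rho$.

Such a $\tau_n$ cannot contain both $\rho'$ at position $0$ and $\rho''$ at position $k$. The induction hypothesis gives
$$\min\{|f_0'(y_n)|,|f_k''(y_n)|\}\le\eta_0 .$$
It also gives $|f'_0(y^*)|\ge\alpha'-\eta_0>\eta_0$ and $|f''_k(y^*)|\ge\alpha''-\eta_0>\eta_0$. This contradiction proves (4.1).

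Choose a smooth $S^1$-invariant function $\xi\ge0$, with compact support disjoint from $E$ and $\xi(y^*)>0$. Put
$$h(y)=\sum_{j\in\mathbb Z_q}\xi(S^{-j}y)\,u_j(y)\,e_j .$$
The map $h:M\to W$ is smooth, equivariant and compactly supported. Its support has positive distance from the union of the curves $\gamma_\tau$, $\tau\ne\rho$. Along $\gamma_\rho$ it equals $\xi(\gamma_\rho(s))\frac{1-s}k\,e_0$.

Let $\Gamma(t,s)=\min\{t,s\}(1-\max\{t,s\})$. Multiplying $\xi$ by a positive constant, we arrange that
$$\ell_\rho^2\int_0^1\Gamma(t_\rho,s)\,h(\gamma_\rho(s))\,ds=\frac{e_0}m. \tag{4.2}$$

**(III) A new metric.** On $M\times W$ let $g_0=g+\|dw\|^2$ and $\varrho=d^2(y,o)+\|w\|^2$. Let $\vartheta$ be a smooth compactly supported radial function on $W$, equal to $1$ on the unit ball. For small $\varepsilon>0$ define
$$\tilde g=\big(1-2\varepsilon\vartheta(w)\langle w,h(y)\rangle\big)g+\|dw\|^2 .$$
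The tensor $\tilde g-g_0$ is $\varepsilon$ times a fixed compactly supported tensor. Since $g_0$ has nonpositive curvature and $\nabla_{g_0}^2\varrho\ge2g_0$, there is a constant $A>0$ such that, for all small $\varepsilon$,
$$\sec_{\tilde g}\le A\varepsilon,\qquad\tilde\nabla^2\varrho\ge\tilde g,\qquad\tilde g\ge\tfrac12g_0 .$$

Put $\phi=A\varepsilon\varrho$ and $g_\varepsilon=e^{2\phi}\tilde g$. For $\tilde g$-orthonormal vectors $U,V$, the conformal change formula [6, Theorem 1.159] gives
$$e^{2\phi}\sec_{g_\varepsilon}(U,V)=\sec_{\tilde g}(U,V)-\tilde\nabla^2\phi(U,U)-\tilde\nabla^2\phi(V,V)+(U\phi)^2+(V\phi)^2-|\tilde\nabla\phi|^2\le-A\varepsilon .$$
The metric $g_\varepsilon$ is complete and invariant under the diagonal action of $H$. With the point $(x,0)$, it makes $M\times W$ a model. Denote the corresponding objects by $a_\tau^\varepsilon$, $\gamma_\tau^\varepsilon$ and $\ell_\tau^\varepsilon$.

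All these geodesics lie in the $g_\varepsilon$-ball centered at $(o,0)$ and passing through $(x,0)$. Hence they lie in a compact set independent of $\varepsilon$, on which $g_\varepsilon-g_0=O(\varepsilon)$ in $C^2$. From now on all constants are independent of $\varepsilon$, $\tau$ and $s$. By Lemma 2.1(4),
$$\sum_{v\text{ internal}}\frac{|v|}{|\tau|}\,t_v(1-t_v)\,(\ell^\varepsilon_{\tau_v})^2=O(1). \tag{4.3}$$

**(IV) The geodesics move uniformly little.** Let $D_\tau(s)$ be the $g_0$-distance between $\gamma_\tau^\varepsilon(s)$ and $(\gamma_\tau(s),0)$. The first curve has $g_0$-acceleration $O(\varepsilon(\ell_\tau^\varepsilon)^2)$, and the second is a $g_0$-geodesic. The distance of $g_0$ is jointly convex and Lipschitz. It follows that $D_\tau(s)+C\varepsilon(\ell^\varepsilon_\tau)^2s^2$ is convex for a suitable constant $C$. Thus
$$D_\tau(s)\le(1-s)D_\tau(0)+sD_\tau(1)+C\varepsilon s(1-s)(\ell_\tau^\varepsilon)^2 .$$
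Apply this at each node with $s=t_v$, and use invariance and (4.3). The $g_0$-distance between $a_\tau^\varepsilon$ and $(a_\tau,0)$ is then $O(\varepsilon)$. One more application gives
$$\sup_{\tau,s}D_\tau(s)=O(\varepsilon). \tag{4.4}$$
In particular, $\|w\|=O(\varepsilon)$ along all the curves $\gamma_\tau^\varepsilon$, and $\vartheta=1$ near them.

**(V) The new coordinate.** Define the smooth equivariant map
$$f(y,w)=\varepsilon^{-1}e^{\phi}w .$$
For a fixed $z\in W$ let $l=\langle w,z\rangle$. Where $\|w\|<1$, we have
$$\tilde\nabla l=\partial_z,\qquad\tilde\nabla^2l=\tfrac12\mathcal L_{\partial_z}\tilde g=-\varepsilon\langle h,z\rangle g,\qquad\partial_z\phi=2A\varepsilon l .$$
Hessians transform according to
$$\nabla^2_{g_\varepsilon}F=\tilde\nabla^2F-d\phi\otimes dF-dF\otimes d\phi+\tilde g(\tilde\nabla\phi,\tilde\nabla F)\,\tilde g .$$
For $F=e^\phi l$, the terms $d\phi\otimes dl$ and $dl\otimes d\phi$ cancel, and
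$$\nabla^2_{g_\varepsilon}(e^\phi l)=e^\phi\Big[-\varepsilon\langle h,z\rangle g+l\big(\tilde\nabla^2\phi-d\phi\otimes d\phi+(|\tilde\nabla\phi|^2+2A\varepsilon)\tilde g\big)\Big].$$
Let $y(s)$ be the $M$-component of $\gamma_\tau^\varepsilon(s)$. Since $l=O(\varepsilon)$ along this geodesic, we obtain
$$(f\circ\gamma^\varepsilon_\tau)''(s)=-h(y(s))\,|\dot y(s)|_g^2+O\big(\varepsilon(\ell^\varepsilon_\tau)^2\big). \tag{4.5}$$

By (II) and (4.4), once $\varepsilon$ is small, the first term vanishes for every $\tau\ne\rho$. For these $\tau$,
$$f(\gamma_\tau^\varepsilon(s))=(1-s)f(a^\varepsilon_{\tau'})+sT^{|\tau'|}f(a^\varepsilon_{\tau''})+O\big(\varepsilon s(1-s)(\ell_\tau^\varepsilon)^2\big). \tag{4.6}$$
For $\tau=\rho$, (4.4) and the bound on the acceleration show that $\gamma^\varepsilon_\rho\to(\gamma_\rho,0)$ in $C^1$. Integrating (4.5) against $\Gamma(t_\rho,\cdot)$ and using (4.2), we get
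$$f(a_\rho^\varepsilon)=(1-t_\rho)f(a^\varepsilon_{\rho'})+t_\rho T^kf(a^\varepsilon_{\rho''})+\frac{e_0}m+o(1). \tag{4.7}$$

Now expand $f(a_\tau^\varepsilon)$ by (4.6) and (4.7) down to the leaves, where $f=0$. The errors from (4.6) total $O(\varepsilon)$ by (4.3). The occurrences of $\rho$ are disjoint, so their weights $m/|\tau|$ sum to at most one. Therefore
$$f(a_\tau^\varepsilon)=w_\rho(\tau)+o(1)\qquad(\varepsilon\to0),$$
uniformly in $\tau$. Substituting this into (4.6) proves the Claim for $\rho$. □

We can now answer the question of Section 1. By a *system* we mean a proper CAT(0) space $X$, an asymptotically nonexpansive mapping $T:X\to X$ with $F(T)\neq\emptyset$, and a point $x\in X$.

**Corollary 4.2.** *Let $\mathcal S$ be a scheme, and let $|\tau|\to\infty$ in $\mathcal S$.*

1. *$d(A_\tau x,F(T))\to0$ for every system if and only if* (W) *holds.*
2. *$A_\tau x$ converges to a point of $F(T)$ for every system if and only if* (W) *and* (D) *hold.*
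3. *$A_\tau x$ converges to the asymptotic center of $\{T^nx\}$ for every system if and only if* (C) *holds.*

*The equivalences remain true if only isometries of Hadamard manifolds are admitted. The third holds for every infinite set of bracketings.*

*Proof.* Sufficiency is contained in Theorems 3.1 and 3.2. For necessity apply Theorem 4.1, in which $\eta$ is arbitrary.

If $\zeta\ne1$, then $\psi$ vanishes on $F(T)$. The means are bounded, so $d(A_\tau x,F(T))\to0$ implies $\limsup|\nu_\tau(\sigma,\zeta)|\le\eta$. This gives (W).

If $\zeta=1$ and $A_\tau x$ converges, then the upper and lower limits of $\nu_\tau(\sigma,1)$ differ by at most $2\eta$. This gives (D).

Finally take $\sigma=\wedge$ and $\zeta=1$, and let $p$ be the asymptotic center. The inductive bracketings have one cherry, so their means converge to $p$ by Theorem 3.2. Hence $|\psi(p)|\le\eta$. If $A_\tau x\to p$ along $\mathcal S$, then $\limsup\nu_\tau(\wedge,1)\le2\eta$. This gives (C). □

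**Corollary 4.3.** *For some isometry of a Hadamard manifold and some initial point, the limit in Theorem 3.3 differs from the asymptotic center of the orbit.*

*Proof.* Take $\sigma=\wedge$, $\zeta=1$ and $\eta<1/8$ in Theorem 4.1. As above, $|\psi(p)|\le\eta$. Since $\nu_{\tau_N}(\wedge,1)\to1/4$ in probability, the limit $b$ satisfies $|\psi(b)-1/4|\le\eta$. □

## 5. Examples

**Example 5.1 (repeated halving fails).** Let $\tau_N=(\tau_{\lceil N/2\rceil},\tau_{\lfloor N/2\rfloor})$, the rule used in pairwise summation. For $N=2^k\ge2$ we have $\nu_{\tau_N}(\wedge,-1)=1/2$, so (W) fails.

Here is an explicit system. Let $X$ be the Hadamard manifold of real positive definite $3\times3$ matrices. The midpoint $y\#z$ is the unique positive definite solution of $my^{-1}m=z$ [7]. Let $T$ be conjugation by the rotation $(v_1,v_2,v_3)\mapsto(-v_2,v_1,v_3)$. Put $x=I+vv^{\mathsf T}$, where $v=(1,1,1)^{\mathsf T}$.

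If $D$ is diagonal with entries $\pm1$, then $y\#DyD$ commutes with $D$. Compressing the defining equation to an eigenspace $V$ of $D$ shows that its block on $V$ is $y_V\#((y^{-1})_V)^{-1}$.

Apply this with $D_1=\operatorname{diag}(-1,1,1)$. The matrix $y=x\#Tx=x\#D_1xD_1$ has first block $\sqrt{8/3}$. Its second block has equal diagonal entries and eigenvalues $\sqrt6$ and $1$. Moreover, $T^2x\#T^3x=D_2yD_2$, where $D_2=\operatorname{diag}(1,-1,1)$. A second application, together with $T^4=\mathrm{id}$, gives
$$A_{\tau_N}x=y\#D_2yD_2=\operatorname{diag}\big(\sqrt{8/3},\ 6^{1/4},\ 6^{1/4}\big)\qquad(N=4,8,16,\dots).$$
This matrix is not fixed, because $T$ interchanges its first two diagonal entries.

**Example 5.2 (the three properties are distinct).** We borrow the pattern of Chacon's weakly mixing transformation [9]. Let $\tau_1,\tau_2,\tau_3$ be the inductive bracketings. For $N=3h+1+i$, with $h\ge1$ and $i\in\{0,1,2\}$, obtain $\tau_N$ by attaching $i$ leaves successively on the right of
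$$(((\tau_h,\tau_h),\bullet),\tau_h).$$
These bracketings have depth $O(\log N)$. The scheme they generate consists of them and of the bracketings $(\tau_h,\tau_h)$ and $((\tau_h,\tau_h),\bullet)$.

For $h\ge|\sigma|\ge2$,
$$N\nu_{\tau_N}(\sigma,\zeta)=(1+\zeta^h+\zeta^{2h+1})\,h\,\nu_{\tau_h}(\sigma,\zeta).$$
If $\zeta\ne1$, then $\max_{|\omega|=1}|1+\omega+\zeta\omega^2|<3$. Thus (W) holds, the case $\sigma=\bullet$ being automatic.

For $N=(5\cdot3^k-1)/2$ and for $N=(7\cdot3^k-3)/2$, the bracketing $\tau_N$ has $3^k$ cherries. The limiting frequencies are $2/5$ and $2/7$, so (D) fails. For every system these means approach $F(T)$, but for some system they do not converge.

The smaller scheme generated by the sizes $N=(5\cdot3^k-1)/2$ satisfies (W) and (D), by the same recursion, but not (C). Its means converge to a fixed point for every system. For some system the limit is not the asymptotic center.

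**Example 5.3 (closure under sub-bracketings is needed).** Let $X$ be a tripod with unit legs, let $T$ permute the legs cyclically, and let $x$ be a tip. Put $\rho_1=(\wedge,\bullet)$ and
$$\rho_{n+1}=(\rho_n,\rho_1),\qquad\sigma_n=(\rho_n,\bullet),\qquad\tau_n=((\sigma_n,\sigma_n),\sigma_n).$$
The point $a=A_{\rho_1}x$ is at distance $1/3$ from the center, and $A_{\rho_n}x=a$ for all $n$. Since $|\sigma_n|=3n+1$, the means $A_{\tau_n}x$ converge to $M_{\rho_1}(a,Ta,T^2a)$. This point is at distance $1/9$ from the center, which is the only fixed point.

Nevertheless, the sequence $\{\tau_n\}$ satisfies (W) and (D). Every pattern other than $\bullet$, $\wedge$ and $\rho_1$ occurs a bounded number of times. For $\wedge$ and $\rho_1$, the unnormalized sum in (1.2) is
$$(1+\zeta^{3n+1}+\zeta^{6n+2})\sum_{i<n}\zeta^{3i}.$$
It is bounded for each $\zeta\ne1$ and equals $3n$ for $\zeta=1$.

**Remark 5.4.** Compactness enters Theorem 3.1 through Lemma 2.3 and the choice of the point $y$ in (3.4). We do not know whether that theorem holds for isometries of arbitrary complete CAT(0) spaces. The dimension of the manifolds in Theorem 4.1 grows with $|\sigma|$, so we do not claim that the conditions are necessary in any one fixed dimension.
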